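# Splitting Information Complexity from Neural Complexity: a Direct Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kon and Plaskota showed that, when a function is approximated by a network built from partial information, the number of observations and the number of neurons can be optimized essentially independently. We give a simpler proof with the same hypotheses and constants. In the worst case setting it consists of one choice and two inclusions of balls. It needs neither the radius of information nor interpolatory approximations. One further inequality covers randomization and noise together. An example shows that the constants are best possible.

## 1 Introduction

In Kon and Plaskota (2001), referred to below as KP, an unknown element $f$ of a class $\mathcal F$ is approximated by a network with few neurons, built from few observations. Limiting only the observations leads to the *information complexity* $\mathrm{IC}(\varepsilon)$; see Traub, Wasilkowski, and Woźniakowski (1988) and Plaskota (1996). Limiting only the neurons leads to the *neural complexity* $\mathrm{NC}(\varepsilon)$, a subject of nonlinear approximation; see DeVore (1998).

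The main theorem of KP, their Theorem 1, says that $\mathrm{IC}(\alpha\varepsilon)$ observations and $\mathrm{NC}(\beta\varepsilon)$ neurons together suffice for error $\varepsilon$ whenever $2\alpha+\beta\le1$. Their Theorems 3 and 5 extend this to randomized and noisy procedures. (We follow the numbering of their manuscript of June 8, 2000.)

The proofs in KP pass through an auxiliary element of $\mathcal F$, since a good network approximation is only known to exist for elements of that class. In the worst case setting, this element interpolates the data, and its error is bounded by twice the radius of information. In the randomized setting, it is an almost nearest point of $\mathcal F$ to an estimate of $f$. A second choice then turns it into a network. The related recovery bound of Binev, Bonito, DeVore, and Petrova (2022, Section 2.1) also goes through an element of the class and a Chebyshev radius.

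We dispense with the auxiliary element and choose the network directly from the estimate. A good choice exists because a good network for the unknown $f$ is among the candidates. The worst case proof in KP is already short, and both proofs ultimately rest on two triangle inequalities. What we remove is one of the two stages of the construction, together with the radius of information, the interpolatory error bound, and the intermediate Lemma 1 of KP. The remaining stage does not refer to $\mathcal F$. In particular, one need not find an interpolant inside a Sobolev ball, a step that Section 6 of KP identifies as difficult.

The devices we use are familiar from sparse recovery. Choosing the sparsest expansion within a given tolerance is studied by Natarajan (1995) and by Donoho, Elad, and Temlyakov (2006). Replacing an estimate by a nearest sparse vector is the pruning step of Needell and Tropp (2009). Indyk and Price (2011, Appendix C) record that reduction for arbitrary norms as folklore, and inequality (3) below is a version of it for random networks. KP themselves prune an estimate in their Hilbert space example. Our contribution is to show that these devices give the general splitting theorems, including the endpoint $2\alpha+\beta=1$ in the worst case setting and a random number of neurons in the other settings. We know of no earlier proof of those theorems along these lines.

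Section 2 contains the definitions, and Section 3 the whole proof of the main theorem. Section 4 treats randomization and noise. Section 5, which is not needed for the proofs, shows what cannot be improved.

## 2 The two complexities

Let $F$ be a normed space and $\mathcal F\subset F$ an arbitrary nonempty class. We write $B(g,r)$ for the closed ball with center $g$ and radius $r$. The minimum of an empty set is $+\infty$.

### 2.1 Limited information

*Information* about $f$ is a vector $Nf=(L_1f,\dots,L_nf)$, where the functionals $L_j$ belong to a given class $\mathcal L$. Each functional, and the decision to stop, may depend on the values already observed. An approximation has the form $\varphi(Nf)\in F$, with $\varphi$ arbitrary. Its error is

$$\sup_{f\in\mathcal F}\|f-\varphi(Nf)\|.$$

We denote by $\mathrm{IC}^{\rm wor}(\varepsilon)$ the least $n$ for which error at most $\varepsilon$ can be achieved with at most $n$ observations.

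### 2.2 Limited networks

Fix a dictionary $\mathcal D\subset F$. A *network* is a sum $u=\sum_{j=1}^k a_jd_j$ with $a_j\in\mathbb R$ and $d_j\in\mathcal D$. Its *size* $|u|$, or number of neurons, is the least possible $k$, with $|0|=0$.

We denote by $\mathrm{NC}^{\rm wor}(\varepsilon)$ the least $k$ such that, for every $f\in\mathcal F$, the ball $B(f,\varepsilon)$ contains a network of size at most $k$.

## 3 Splitting in the combined model

In the combined model, $\varphi(Nf)$ is required to be a network. The following is Theorem 1 of KP.

**Theorem 1** *Let $\varepsilon,\alpha,\beta>0$ and $2\alpha+\beta\le1$. To approximate $\mathcal F$ by networks with error at most $\varepsilon$,*

*(i) $\mathrm{IC}^{\rm wor}(\varepsilon)$ observations and $\mathrm{NC}^{\rm wor}(\varepsilon)$ neurons are necessary;*

*(ii) $\mathrm{IC}^{\rm wor}(\alpha\varepsilon)$ observations and $\mathrm{NC}^{\rm wor}(\beta\varepsilon)$ neurons are sufficient.*

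*Proof.* Part (i) holds because an approximation in the combined model is admissible in both definitions.

In (ii) we may assume that both numbers are finite. Use $\mathrm{IC}^{\rm wor}(\alpha\varepsilon)$ observations of $f\in\mathcal F$ to obtain $g=\varphi(Nf)$ with $\|f-g\|\le\alpha\varepsilon$, and *return a network of least size in $B(g,(1-\alpha)\varepsilon)$.* Since $\alpha+\beta\le1-\alpha$, the triangle inequality gives

$$B(f,\beta\varepsilon)\ \subset\ B\big(g,(1-\alpha)\varepsilon\big)\ \subset\ B(f,\varepsilon).\tag{1}$$

By the first inclusion, such a network exists and has at most $\mathrm{NC}^{\rm wor}(\beta\varepsilon)$ neurons. By the second, its error is at most $\varepsilon$. □

The only quantity minimized is a nonnegative integer, so the existence of centers or best approximations is never in question. The proof also gives more than was stated: for each individual $f\in\mathcal F$, the returned network is no larger than the smallest network within $\beta\varepsilon$ of that $f$.

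## 4 Randomization and noise

A *procedure* now draws a parameter $t$ from a probability measure $\omega$ on a measurable subset $T$ of a Euclidean space. It then observes $y_j=L_jf+z_j$, where $z_j$ is random noise of a level $\sigma_j$ bought at a given price $c(\sigma_j)$. The functionals, the levels, and the decision to stop may depend on $t$ and on earlier observations. Finally, it returns $\varphi_t(y)\in F$.

Let $\pi_{f,t}$ be the law of the data $y\in\bigcup_n\mathbb R^n$, and put

$$\mathbb E_fX=\int_T\int X(t,y)\,\pi_{f,t}(dy)\,\omega(dt).$$

As in KP, integrals are upper integrals. As in their proofs, successive random choices are integrated successively, with the last choice innermost.

The *error* of a procedure is $\sup_{f\in\mathcal F}\mathbb E_f\|f-\varphi_t(y)\|$. Its *cost* is the supremum over $\mathcal F$ of the expected total price. If it returns networks, its *size* is $\sup_{f\in\mathcal F}\mathbb E_f|\varphi_t(y)|$.

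Let $\mathrm{IC}^{\rm ran-noi}(\varepsilon)$ be the infimum of the costs of procedures with error at most $\varepsilon$. Exact observations at unit price are a special case, in which we write $\mathrm{IC}^{\rm ran}(\varepsilon)$.

For neural complexity, full knowledge of $f$ is allowed. Thus $\mathrm{NC}^{\rm ran}(\varepsilon)$ is the infimum of all $k$ for which there are a random parameter $s\in S$, with law $\mu$, and networks $\psi_s(f)$ satisfying

$$\int_S\|f-\psi_s(f)\|\,\mu(ds)\le\varepsilon,\qquad \int_S|\psi_s(f)|\,\mu(ds)\le k\qquad(f\in\mathcal F).\tag{2}$$

The next statement covers Theorems 3 and 5 of KP. It displays an arbitrarily small excess $\delta$ over the two infima, which occurs in their proof but not in their statements. Remark 2 removes the excess from the size, and Example 2 shows that it cannot be removed from the cost.

**Theorem 2** *Let $\varepsilon,\alpha,\beta,\delta>0$ and $2\alpha+\beta<1$. For a procedure to return networks with error at most $\varepsilon$,*

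*(i) cost $\mathrm{IC}^{\rm ran-noi}(\varepsilon)$ and size $\mathrm{NC}^{\rm ran}(\varepsilon)$ are necessary;*

*(ii) cost $\mathrm{IC}^{\rm ran-noi}(\alpha\varepsilon)+\delta$ and size $\mathrm{NC}^{\rm ran}(\beta\varepsilon)+\delta$ are sufficient.*

*Proof.* (i) The cost bound holds by definition. For the size bound, note that the data can be simulated when $f$ is known. Indeed, the Borel law $\pi_{f,t}$ is the law of some $y_{f,t}(v)$ with $v$ uniform on $[0,1]$. Take $\psi_{(t,v)}(f)=\varphi_t(y_{f,t}(v))$ in (2).

(ii) Assume that both bounds are finite. Put $k=\mathrm{NC}^{\rm ran}(\beta\varepsilon)+\delta$ and $\eta=(1-2\alpha-\beta)\varepsilon$. Take $S,\mu,\psi$ satisfying (2) with $\beta\varepsilon$ in place of $\varepsilon$. Let $V$ be the set of network-valued maps $U$ on $S$ with $\int_S|U|\,d\mu\le k$, and define

$$d(g,U)=\int_S\|g-U(s)\|\,\mu(ds),\qquad \rho(g)=\inf_{U\in V}d(g,U).$$

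Then $\rho$ is finite because $0\in V$, and $\rho\le\beta\varepsilon$ on $\mathcal F$ by (2). For each $g\in F$, choose $U_g\in V$ with $d(g,U_g)\le\rho(g)+\eta$. Two triangle inequalities give

$$d(f,U_g)\ \le\ \|f-g\|+\rho(g)+\eta\ \le\ 2\|f-g\|+\rho(f)+\eta.\tag{3}$$

Now run a procedure with error at most $\alpha\varepsilon$ and cost at most $\mathrm{IC}^{\rm ran-noi}(\alpha\varepsilon)+\delta$. Call its output $g$, draw $s\sim\mu$ independently, and return $U_g(s)$. The cost is unchanged. The size is at most $k$ because every $U_g$ lies in $V$. Applying $\mathbb E_f$ to (3) bounds the error by $2\alpha\varepsilon+\beta\varepsilon+\eta=\varepsilon$. □

Inequality (3) holds for every $g\in F$, however it was obtained. This is why noise needs no separate argument.

**Remark 1** When $F$ is separable and the given procedures are measurable, the construction can be made measurable as well. Restrict $V$ to those $U\in L_1(\mu;F)$ for which $|U|$ is measurable. Fix a sequence in $V$ that is dense in the $L_1$ metric, and let $U_g$ be its first member with $d(g,U)<\rho(g)+\eta$. Each of these conditions defines an open set of $g$. Hence $U_g(s)$ and its size are jointly measurable in $(g,s)$, and the iterated integrals are ordinary expectations.

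**Remark 2** Size exactly $k=\mathrm{NC}^{\rm ran}(\beta\varepsilon)$ suffices. Define $V$ with this $k$ and with Lebesgue measure on $S=[0,1]$. We only need to check that $\rho(f)\le\beta\varepsilon$ for each $f\in\mathcal F$.

Let $C$ be the convex hull of all $(a,b)\in\mathbb R^2$ such that $a\ge\|f-u\|$ and $b\ge|u|$ for some network $u$. The mean of an integrable random vector with values in a convex subset of $\mathbb R^2$ lies in that subset. Applied to measurable majorants of the integrands in (2), this gives $(\beta\varepsilon,k+\delta)\in C$ for every $\delta>0$. So some network-valued step function $U$ has $d(f,U)\le\beta\varepsilon$ and mean size at most $k+\delta$.

If $k>0$, replace $U$ by $0$ on a fraction $\delta/(k+\delta)$ of each step. The result lies in $V$, so $\rho(f)\le\beta\varepsilon+\delta\|f\|/k$. If $k=0$, then $U=0$ with probability at least $1-\delta$, so $\rho(f)\le\|f\|\le\beta\varepsilon/(1-\delta)$ for $\delta<1$. In both cases let $\delta\to0$.

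KP complement the splitting with their Theorem 4, which says that randomization saves few neurons. They prove it with a convex minorant and Jensen's inequality. The argument behind Markov's inequality is enough.

**Theorem 3** *For $\varepsilon>0$ and $m>1$,*

$$(1-1/m)\,\mathrm{NC}^{\rm wor}(m\varepsilon)\ \le\ \mathrm{NC}^{\rm ran}(\varepsilon)\ \le\ \mathrm{NC}^{\rm wor}(\varepsilon).$$

*Proof.* For the right inequality, let $S$ be a single point. For the left, take any integer $K$ with $1\le K\le\mathrm{NC}^{\rm wor}(m\varepsilon)$. Some $f\in\mathcal F$ has no network of size less than $K$ in $B(f,m\varepsilon)$. Therefore every network $u$ satisfies

$$1\ \le\ \frac{|u|}{K}+\frac{\|f-u\|}{m\varepsilon}.$$

Substituting $u=\psi_s(f)$ from (2) and integrating gives $k\ge(1-1/m)K$. □

## 5 Examples: limits of the splitting

We first show that the condition on $\alpha$ and $\beta$ in Theorem 1 cannot be weakened.

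**Example 1** Let $2\alpha+\beta>1$ and $\varepsilon=1$. In the Euclidean plane, take

$$\mathcal F=\{(M,\pm\alpha)\},\qquad \mathcal D=\{(M,\pm(\alpha+\beta))\}.$$

The constant estimate $(M,0)$ shows that $\mathrm{IC}^{\rm wor}(\alpha)=0$, and clearly $\mathrm{NC}^{\rm wor}(\beta)\le1$. With no observations and at most one neuron, the output is a fixed point on the line spanned by one dictionary element. One of the two elements of $\mathcal F$ is at distance

$$\frac{(2\alpha+\beta)M}{\sqrt{M^2+(\alpha+\beta)^2}}$$

from that line. This exceeds $1$ for large $M$.

Here the center $(M,0)$ lies in the convex hull of $\mathcal F$. Thus the removal of the factor $2$ suggested after Lemma 1 of KP needs a further hypothesis, such as convexity of $\mathcal F$.

Next we show that the excess cost in Theorem 2 is unavoidable, even without noise.

**Example 2** Let $F=\ell_\infty$, and let $\mathcal L$ consist of the coordinate functionals. Choose a sequence $i(1),i(2),\dots$ of positive integers in which each occurs infinitely often. Let $f_j$ have coordinate $i(j)$ equal to $0$ and all other coordinates equal to $j$. Put $\mathcal F=\mathcal D=\{f_j:j\ge1\}$.

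Observe a coordinate chosen uniformly from the first $M$, and observe the next one only if the value is $0$. This identifies $f_j$ at expected cost at most $1+1/M$. Hence $\mathrm{IC}^{\rm ran}(\varepsilon)\le1$ for every $\varepsilon>0$.

Suppose that a procedure has cost at most $1$ and finite error $e$. If its outputs for $f_j$ and $f_l$ agree on an event of outer probability $p$, then

$$p\,|j-l|\ \le\ p\,\|f_j-f_l\|\ \le\ 2e.\tag{4}$$

Its first action does not depend on $f$, so by (4) it stops without an observation with probability zero. The cost bound then forces exactly one observation almost surely, for every $f_j$. Some coordinate $i$ is observed first with positive outer probability. On that event, the outputs agree almost surely for all the infinitely many $f_j$ with $i(j)=i$, which contradicts (4). Thus no procedure of cost at most $\mathrm{IC}^{\rm ran}(\alpha\varepsilon)$ has finite error.
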